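# How Many Subjects Does a Probabilistic Atlas Need to Drive Tissue Segmentation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic atlas consists of tissue probability maps and a covariance matrix of deformations. It is learned from $n$ unlabelled, unregistered images in order to segment new ones. We determine how many more voxels must be misclassified than if the true atlas were known. The model has a nearest-neighbor template with $k_p$ control points, Gaussian linearized deformations with $k_g$ control points and arbitrary covariance, and Gaussian intensities with known distinct means and a known common variance. Up to logarithmic factors, the minimax number of additional errors is
$$\frac{k_p}{n}+\min\Big\{k_g,\ \sqrt{k_g}\,\frac{k_p+k_g^2}{n}\Big\}.$$
The upper bound holds for any kernel and any placement of the control points, provided neither set outnumbers the voxels. The lower bound holds in dimension at least two, for the Gaussian kernel and cubic lattices with $k_g\le k_p$ whose template points are voxels. It persists when the training images come with their true segmentations and deformations. When $k_p\le k_g^2$, learning the deformation metric therefore starts to improve the worst case at about $k_g^{3/2}$ subjects. The optimal rule is not computationally efficient, and the worst cases that we construct have large, folded deformations.

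**Keywords:** probabilistic atlas, geometric variability, atlas-based segmentation, minimax rate, empirical Bayes, phase transition

## 1. Introduction

Atlas-based segmentation registers tissue probability maps to a new image and uses them as a prior on the labels [2]. Xu, Thirion and Allassonnière [1] learn these maps, together with the full covariance of the deformations, from raw images. They note that such a large parameter calls for more observations, and they argue from experiments that estimating it is worthwhile. How many subjects does it take? Would manual segmentations help? And does the cost of an imperfect atlas grow with the resolution?

The closest earlier results leave these questions open. In [1, 3], the maximum a posteriori (MAP) estimator is shown, under restrictions, to approach the best fitting parameters as $n\to\infty$. In [1, 4], stochastic algorithms for computing it are proved to converge. These results keep the dimensions fixed and do not concern segmentation errors. In [5, 6, 7], the regret of an empirical Bayes rule is bounded through the error of a density estimate. However, the bounds in [5, 7] are univariate, and the one in [6] carries a factor equal to the dimension of an observation, here the number of voxels. In [8, 9], denoising is related to the prediction of one coordinate from all the others. In [10], a small random perturbation is used to match the better of two denoisers on the binary symmetric channel. None of these works gives a rate for learning a deformable model.

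In this paper, we find the minimax rate up to logarithmic factors, under the assumptions of Sections 2 and 3. It is not obtained by counting parameters. The number of parameters per subject, $(k_p+k_g^2)/n$, is multiplied by $\sqrt{k_g}$, while the number of voxels enters only through logarithms.

The upper bound rests on an inequality for mixtures of product laws: leave-one-out predictions are controlled by the Kullback–Leibler divergence times the square root of the *logarithm of the number of components*. Its proof replaces some voxels by simulated ones, an idea taken from sample amplification [11]. It then uses polynomial approximation, which [7] applies to a related univariate problem.

For the lower bound, we build a population in which registration is on the verge of becoming possible, so that a little knowledge of the atlas matters a great deal. This draws on all-or-nothing transitions [12], periodic observations of a hidden vector [13], the square-root window of channel coding [14] and the area theorem [15].

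Section 2 sets up the model and Section 3 states the results. Sections 4 and 5 give the algorithm and its analysis, and Section 6 constructs the worst case. The two longer proofs are in the appendices.

## 2. The Observation Model

### 2.1. Statistical Model

Images are observed at distinct voxels $x_j\in\mathbb R^d$, $j\in\Lambda$, and $N=|\Lambda|$. A vector $\beta\in\mathbb R^{dk_g}$ defines the displacement $z_\beta(x)=\sum_{g=1}^{k_g}K_g(x,x_g)\beta(g)$. Each of the $k_p$ template control points carries a probability vector $\alpha^l$ on $K\ge2$ classes. Let $u_\beta(j)$ be the index of the template point nearest to $x_j-z_\beta(x_j)$, ties going to the smallest index. We assume $1\le k_g,k_p\le N$. The model of [1] is
$$\beta\sim\mathcal N(0,\Gamma_g),\qquad c^j\mid\beta\sim\alpha^{u_\beta(j)},\qquad y^j\mid c^j=k\ \sim f_k,\tag{2.1}$$
with independent voxels given $\beta$.

We take $f_k=\mathcal N(\mu_k,\sigma^2)$ with $\mu_1<\dots<\mu_K$. A common variance is also adopted in [1] for segmenting new individuals. The vector $\eta=(\mu_1,\dots,\mu_K,\sigma)$ is known, except in Proposition 1.

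### 2.2. Parameters and risk

The atlas $\theta=(\alpha,\Gamma_g)$ ranges over the set $\Theta$ of all probability vectors and all positive semidefinite matrices. The density of an image is $q_\theta$.

A rule $\hat c$, possibly randomized, receives $n\ge1$ independent training images and a new image $y$. The oracle $c_*$ knows $\theta$ and assigns to each voxel its most probable class given $y$. The excess error is
$$\mathcal E(\hat c,\theta)=\mathbb E\,\#\{j:\hat c^j\ne c^j\}-\mathbb E\,\#\{j:c_*^j\ne c^j\}.$$

We set $L=\log(8nN)$ and $\epsilon=e^{-20L}$. The positive constants $c,C$ depend only on $d,K,\eta$ and may change from line to line.

For some constant $\kappa$, every mixture $f=f_\pi=\sum_k\pi_kf_k$ satisfies
$$\kappa^{-1}\le f\le\kappa\ \text{ on }[0,1],\qquad|\log f(t)|\le\kappa(1+t^2),\qquad\textstyle\int t^4f\le\kappa.\tag{2.2}$$
If $p,q$ are mixtures of $N$-fold products of such densities, then $|\log(p/q)|\le2\kappa\sum_j(1+(y^j)^2)$. Hence, under any such mixture,
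$$\|\log(p/q)\|_2\le CN.\tag{2.3}$$
If $x=\log(p/q)$ and $\int q\le1$, then $\mathbb E_px\ge\mathbb E_p(x-1+e^{-x})$, and so
$$\mathbb E_p[x;\,x>2]\le2\,\mathbb E_px.\tag{2.4}$$

### 2.3. Bayesian Model

Let $\mathcal U=\{u_\beta:\beta\in\mathbb R^{dk_g}\}$. A *candidate* is a pair $\vartheta=(\alpha,w)$, where $w$ is a probability on $\mathcal U$. It defines a law of labels and intensities as in (2.1), with image density $q_\vartheta$. Put
$$D_n=k_p/n+\min\{k_g,\ k_g^2/n\}.$$

**Lemma 1** *We have $\log|\mathcal U|\le Ck_gL$. There is a finitely supported prior $\rho_0$ on candidates such that, for all $\theta\in\Theta$,*
$$\min_\vartheta\Big\{KL(q_\theta\|q_\vartheta)+\frac1n\log\frac1{\rho_0(\vartheta)}\Big\}\le CLD_n.$$

**Proof** A family of $h$ affine functions on $\mathbb R^m$ takes at most $(2h+1)^m$ sign patterns. The map $u_\beta$ is determined by the signs of at most $N^3$ affine functions of $\beta$, which gives the first claim.

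We next use Dudley's packing argument [16]. Write $\beta=BG$, with $B$ a square matrix and $G$ standard Gaussian. Suppose that $T\ge2$ matrices satisfy $\mathbb P(u_{BG}\ne u_{B'G})>\delta$ pairwise. With positive probability, $m=\lceil2\delta^{-1}\log T\rceil$ independent copies of $G$ separate all pairs. For fixed $G$ the functions above are affine in $B$, so $T\le(2mN^3+1)^{(dk_g)^2}$. Thus $\log T\le Ck_g^2\log(2N/\delta)$.

Take $\delta=c(nN)^{-2}$, a maximal such family, and a $\delta/N$-net for each $\alpha^l$. This gives at most $e^{C(k_p+k_g^2)L}$ candidates, one of which satisfies $\|q_\theta-q_\vartheta\|_1\le C\delta$. By Cauchy–Schwarz and (2.3),
$$KL(q_\theta\|q_\vartheta)\le\int|q_\theta-q_\vartheta|\,\Big|\log\frac{q_\theta}{q_\vartheta}\Big|\le CN\sqrt\delta\le\frac1n.\tag{2.5}$$
Replacing $w$ by the uniform law adds at most $\log|\mathcal U|$ to this divergence and leaves at most $e^{Ck_pL}$ candidates. Let $\rho_0$ be the average of the uniform priors on the two families. ∎

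## 3. Estimation

Define
$$R_n=\frac{k_p}{n}+\min\Big\{k_g,\ \sqrt{k_g}\,\frac{k_p+k_g^2}{n}\Big\}.$$

### 3.1. Upper bound

**Theorem 1 (Learning from raw images)** *In the model of Section 2, for any kernel and any positions of the voxels and control points, the rule of Section 4 satisfies*
$$\sup_{\theta\in\Theta}\mathcal E(\hat c,\theta)\le CL^5R_n.$$

**Remark 1** *The atlas need not be identifiable, the deformations need not be recoverable, and $\Gamma_g$ need not be bounded.*

### 3.2. Optimality

**Theorem 2 (Lower bound with full supervision)** *Let $d\ge2$ and let $K_g$ be a radial Gaussian kernel. Suppose that the two sets of control points are cubic lattices with the same axes, that the template points are voxels, and that $k_g\le k_p$. There is an exponent $a=a(d)$ such that every rule, even one given the labels and deformations of the training images, satisfies*
$$\sup_{\theta\in\Theta}\mathcal E(\hat c,\theta)\ge cL^{-a}R_n.$$
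*If moreover $k_g\ge CL^{d+3}$, the bound $cL^{-a}\min\{k_g,k_g^{5/2}/n\}$ holds even when the true template is given.*

**Remark 2** *We ignore logarithms here. By the last statement, a rule that uses the true template and a metric fixed in advance makes $k_g$ additional errors in the worst case. When $k_p\le k_g^2$, the optimal excess has three regimes:*

| Number of subjects | Additional errors |
|---|---|
| $n\le k_p/k_g$ | $k_p/n$ |
| $k_p/k_g\le n\le k_g^{3/2}$ | $k_g$ |
| $n\ge k_g^{3/2}$ | $k_g^{5/2}/n$ |

## 4. Estimation Algorithm

### 4.1. Description

The algorithm combines a progressive mixture [17] with a square-root likelihood [18].

**Step 1: Posterior step.** Draw $i$ uniformly in $\{0,\dots,n\}$ and set $\rho_i(\vartheta)\propto\rho_0(\vartheta)\prod_{i'\le i}q_\vartheta(y_{i'})^{1/2}$.

**Step 2: Simulation step.** Draw independent candidates $\vartheta_s\sim\rho_i$ for $s\ge s_0=\lceil e^{30L}\rceil$. Mix their laws with weights $\omega_s\propto s^{-3}$, and call $\hat q$ the resulting image density.

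**Step 3: Segmentation step.** Assign to each voxel its most probable class given $y$ under this mixture.

Step 2 reduces the effective number of components, on which Theorem 3 below depends.

### 4.2. Convergence analysis

**Lemma 2** *The density $\hat q$ is a mixture of products whose weights $w'_v$ satisfy $\sum_v\sqrt{w'_v}\le e^{Ck_gL}$. Moreover $\mathbb E\,KL(q_\theta\|\hat q)\le CLD_n$.*

**Proof** We have $\omega_s\asymp s_0^2s^{-3}$, so $\sum\sqrt{\omega_s}\le C\sqrt{s_0}$ and $\sum\omega_s^2\le C/s_0$. Summing over $\mathcal U$ as well multiplies the first bound by at most $|\mathcal U|^{1/2}$. This proves the first claim.

Let $q_i^\flat=(\sum_\vartheta\rho_i(\vartheta)\sqrt{q_\vartheta})^2$. It has mass at most one and also obeys (2.3). With $y_{n+1}=y$, telescoping gives, for each $\vartheta$,
$$\prod_{i=0}^nq^\flat_i(y_{i+1})\ge\rho_0(\vartheta)^2\prod_{i=0}^nq_\vartheta(y_{i+1}).$$
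By Lemma 1, $x=\log(q_\theta/q_i^\flat)(y)$ satisfies $\mathbb Ex\le CLD_n$.

Fix the images and $i$. The variables $X_s=(q_{\vartheta_s}/q_\theta)^{1/2}(y)$ are independent with mean $e^{-x/2}$, and $\hat q/q_\theta\ge(\sum\omega_sX_s)^2$. Their second moment averages to one over $y$, so it is at most $e^{8L}$ except with probability $e^{-8L}$. Chebyshev's inequality gives the following, except with a further probability $Ce^{-8L}$.

- If $x\le L$, then $\sum\omega_sX_s\ge(1-e^{-2L})e^{-x/2}$.
- If $x>L$ and $T=\lceil s_0e^x\rceil$, the average of $X_s$ over $T\le s<2T$ is at least $e^{-x/2}/2$. Hence $\sum\omega_sX_s\ge cT^{-2}e^{-x/2}$.

In both cases $\log(q_\theta/\hat q)\le x+Ce^{-2L}+Cx\mathbb 1_{x>L}$. The exceptional events contribute at most $CNe^{-4L}$ by (2.3), and (2.4) concludes. ∎

## 5. Segmentation of new individuals

### 5.1. From likelihood to leave-one-out prediction

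For a density $f$ on $\mathbb R$, let $\bar f$ be its normalized restriction to $[0,1]$. For laws $P,Q$ on $\mathbb R^\Lambda$, let $p_j,q_j$ be the conditional densities of $y^j$ given the other coordinates $y^{-j}$, and put
$$\mathcal D(P,Q)=\sum_{j\in\Lambda}\mathbb E_P\|\bar p_j-\bar q_j\|_1^2.$$

**Theorem 3 (Leave-one-out inequality)** *Let $M\ge L\ge\max(2,\log N)$. Let $P=\sum_uw_uf^u$ and $Q=\sum_vw'_vf^v$ be mixtures of products of densities satisfying (2.2). Suppose that $P$ has at most $e^M$ components and that $\sum_v\sqrt{w'_v}\le e^M$. Then, with $C$ depending only on $\kappa$:*

*(a) $\mathcal D(P,Q)\le CL^3\sqrt M\,\{KL(P\|Q)+e^{-L}\}$;*

*(b) if $P$ has a single component, $\mathcal D(P,Q)\le C\{M+KL(P\|Q)\}$.*

The proof is in Appendix A.

### 5.2. Proof of Theorem 1

**Lemma 3** *Let $\hat\eta$ range over a compact set of intensity parameters, with densities $\hat f_k$. Suppose a label has law $\pi$ and is classified from its intensity by maximizing $\hat\pi_k\hat f_k$. The error probability exceeds the optimal one by at most $C(|\pi-\hat\pi|+|\eta-\hat\eta|)^2$. Also,*
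$$|\pi-\hat\pi|\le C\big\|\overline{f_\pi}-\overline{\hat f_{\hat\pi}}\big\|_1+C|\eta-\hat\eta|.$$

**Proof** We may assume that $\delta=|\pi-\hat\pi|+|\eta-\hat\eta|$ is small. Then $|\hat\pi_k\hat f_k-\pi_kf_k|\le\delta F$ with $F(t)=Ce^{-t^2/3\sigma^2}$. Let $f_{\min}=\min_kf_k$. Where the rule chooses $l$ and the best class is $k\neq l$, the excess density $\pi_kf_k-\pi_lf_l$ is at most $2\delta F$, and
$$1-2K\delta F/f_{\min}\le\pi_lf_l/(\pi_kf_k)\le1.$$
When this ratio is positive, its logarithm is affine with slope $(\mu_l-\mu_k)/\sigma^2\ne0$. Within each unit interval, the disagreement set therefore has length at most $C\delta\sup F/\inf f_{\min}$. The quantities $\sup F^2/\inf f_{\min}$ are summable over unit intervals, which proves the first claim.

For the second, replacing $\hat f$ by $f$ costs $C|\eta-\hat\eta|$. The $f_k$ are linearly independent on $[0,1]$. So $\pi/\int_0^1f_\pi$, and after normalization $\pi$, is a Lipschitz function of $\overline{f_\pi}$. ∎

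Given $y^{-j}$, the oracle maximizes $\pi_kf_k(y^j)$, where $\pi$ is the law of $c^j$ given $y^{-j}$, and $p_j=f_\pi$. Our rule does the same under $\hat q$. Lemma 3 gives $\mathcal E\le C\,\mathbb E\,\mathcal D(q_\theta,\hat q)$. By Lemma 2 and Theorem 3(a) with $M=Ck_gL$,
$$\mathcal E\le CL^{9/2}\sqrt{k_g}\,(k_p+k_g^2)/n.$$

We may also compare with the stronger oracle that knows $u=u_\beta$. Let $f^u$ be the image density given $u$. Then $\mathbb E_uKL(f^u\|\hat q)\le\log|\mathcal U|+KL(q_\theta\|\hat q)$, so Lemma 3 and Theorem 3(b) give
$$\mathcal E\le C\,\mathbb E\,\mathcal D(f^u,\hat q)\le CL(k_g+k_p/n).$$
The smaller of the two bounds is at most $CL^5R_n$. ∎

### 5.3. Two complements

**Proposition 1 (Unknown intensities)** *Let $n\ge2$. Suppose that $\eta$ lies in a known compact subset of $\{\mu_1<\dots<\mu_K,\ \sigma>0\}$ and that all $\alpha_k^l\ge\alpha_{\min}>0$. Then some rule attains the bound of Theorem 1 without knowing $\eta$, with $C$ depending on the compact set and on $\alpha_{\min}$.*

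**Proof** Pool the voxels of $\lfloor n/2\rfloor$ images. Given the deformations, they are independent, and their average law is $f_\pi$ with $\pi_k\ge\alpha_{\min}$. By symmetrization and Doob's inequality, their empirical distribution function has mean squared uniform error at most $C/(nN)$.

The map from $(\pi,\eta)$ to the distribution function is injective, since finite normal mixtures are identifiable [19]. Its differential is injective, since $\sum_kP_kf_k=0$ with polynomials $P_k$ forces every $P_k=0$. By compactness it is bi-Lipschitz. A minimum distance estimator thus satisfies $N\,\mathbb E|\hat\eta-\eta|^2\le C/n$.

Run the algorithm with $\hat\eta$ on the other images. For the candidate in (2.5), the same Cauchy–Schwarz bound gives
$$KL(q_{\theta,\eta}\|q_{\vartheta,\hat\eta})\le C/n+KL(q_{\vartheta,\eta}\|q_{\vartheta,\hat\eta})\le C/n+CN|\hat\eta-\eta|^2.$$
Lemmas 1–3 therefore acquire only terms of total expectation $C/n$, and Theorem 3 applies unchanged. ∎

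The factor $\sqrt{k_g}$ disappears against a slightly weaker oracle.

**Proposition 2** *Let $\delta N\in\{1,\dots,N\}$. Suppose the oracle labels each voxel from its own intensity and those of $(1-\delta)N$ other voxels chosen at random. Some rule makes at most $CLD_n/\delta$ more errors than this oracle, in expectation.*

**Proof** Apply the chain rule to $KL(q_\theta\|\hat q)$ along a random ordering of the voxels. The last $\delta N$ terms average at most $KL/(\delta N)$. Label each voxel under $\hat q$ using $i$ random other voxels, with $i$ uniform in $\{(1-\delta)N,\dots,N-1\}$. By Pinsker's inequality and Lemma 3, the total excess over the oracle using the same voxels is at most $C\,KL/\delta$. That oracle is at least as good as the stated one, and Lemma 2 concludes. ∎

## 6. Construction of the worst case

### 6.1. Contrasts and the template term

For a *contrast* $m\in[-1,1]$, let $\alpha(m)=K^{-1}(1+m/2,\,1-m/2,\,1,\dots,1)$. The corresponding intensity density is
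$$h_m=h_0(1+mg),\qquad g=\frac{f_1-f_2}{2\sum_kf_k},\qquad|g|\le\frac12,$$
and $KL(h_m\|h_{m'})\asymp(m-m')^2$.

The best classification accuracy is $\Psi(m)=\int\max_k\alpha_k(m)f_k$. If $I_k$ is the decision region of class $k$, then $2K\Psi'(m)=\int_{I_1}f_1-\int_{I_2}f_2$. As $m$ increases, $I_2$ shrinks. The region $I_1$ is a half-line whose endpoint stays bounded and advances at speed at least $c$. So $\Psi$ is strongly convex.

Put a prior on $\theta$. Let $m^*$ and $m^0$ be the conditional means of a voxel's contrast given all observations but its own, with and without knowledge of $\theta$. Jensen's inequality shows that the average excess error of any rule at that voxel is at least
$$\mathbb E[\Psi(m^*)-\Psi(m^0)]\ge c\,\mathbb E(m^*-m^0)^2.\tag{6.1}$$

We shall also use the following fact. If the laws of some data under the two values of a fair sign differ by at most $1/2$ in total variation, the expected posterior variance of the sign is at least $1/2$.

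Take $\Gamma_g=0$, and let $N_l\ge1$ voxels be assigned to the template point $l$. Give these points independent contrasts $\pm c(nN_l)^{-1/2}$. By Pinsker's inequality the fact applies to each sign. Summing (6.1) over the voxels gives
$$\sup_\theta\mathcal E\ge ck_p/n.\tag{6.2}$$
Since $R_n\le3k_g^{3/2}k_p/n$, this proves Theorem 2 when $k_g\le CL^{d+3}$. From now on $k_g\ge CL^{d+3}$ with $C$ large.

### 6.2. Blocks

Set $r=\lfloor ck_g/L^{d+1}\rfloor$ with $c$ small, and $\bar k=\lceil C_0rL\rceil$ with $C_0$ large. We may assume that $r/L^2$ exceeds any given constant.

Measure lengths in steps of the template lattice. Inside it, away from its outer layer, place a regular array of $t^d\asymp rL$ disjoint cubic blocks of half-side $b$. We can arrange that
$$b^d\asymp k_p/(rL),\qquad b\ge CL,\qquad t+1\le k_g^{1/d}.$$
Template points outside the blocks that we use have contrast zero.

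**Lemma 4** *Let $S$ be a set of block centers. Any centered Gaussian law of the displacements on $S$ is realized by some $\Gamma_g$. It can be chosen so that, with probability arbitrarily close to one, all other voxels are assigned to the outer layer.*

**Proof** Distinct translates of a one-dimensional Gaussian form a Chebyshev system. By tensorization, the functions $K_g(\cdot,x_g)$ interpolate arbitrary values on any product set with at most $k_g^{1/d}$ points per side. In particular they do so on $S\cup\{x\}$, for every voxel $x$.

This realizes the given law on $S$. It also shows that a generic combination $\phi$ vanishing on $S$ vanishes at no other voxel. Add $G\phi$ to the first coordinate of the displacement, where $G$ is an independent centered Gaussian variable of large variance. ∎

### 6.3. A critical population

Let $\nu\ge r^{3/2}$ be an integer, chosen in Appendix B. Draw $\Omega$ from the Wishart law with $\nu$ degrees of freedom and scale $I_r/\nu$. Independently, draw fair signs $W^j_A$ and vectors $a_1,\dots,a_{\bar k},a'_1,\dots,a'_r\sim\mathcal N(0,C_1LI_r/r)$, denoted collectively by $\mathbf a$. These variables will determine the atlas.

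Each subject has independent latent vectors $\xi\sim\mathcal N(0,\Omega^{-1})$ and $\zeta_1,\dots,\zeta_r\sim\mathcal N(0,s^2I_d)$. We set
$$s=b/(C\sqrt L)\ge1,\qquad\tau^2=\min\{r^{-1/2},\,cs^d/n\}.$$

The *address* of an offset $o\in\mathbb Z^d$ from a block center is $A(o)=(|o_1|,o_2,\dots,o_d)$. A block has at most $e^L$ addresses. By random coding, they have codewords in $\{\pm1\}^{CL}$ that can be decoded through the channel $m\mapsto h_m$ with error at most $\epsilon$.

Fix $k\le\bar k$. Each voxel in the table is the center of its own block, and Lemma 4 disposes of all other voxels.

| Voxel | Displacement $-z$ | Contrast at offset $o$ |
|---|---|---|
| code voxel $j\le k$ | $(a_j\cdot\xi,0,\dots,0)$ | $(-1)^{o_1}$ |
| key voxel $j\le r$ | $(a'_j\cdot\xi,\ \zeta_{j,1},0,\dots,0)$ | $(-1)^{o_1}\operatorname{sign}(o_2)$ |
| data voxel $j\le r$ | $\zeta_j$ | $\tau\operatorname{sign}(o_1)W^j_{A(o)}$ |
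| $CL$ address voxels for each $j\le r$ | $\zeta_j$ | the letters of the codeword of $A(o)$ |

The code voxels reveal $\xi$ abruptly as $k$ increases. Before this transition, the new image says almost nothing about $(\Omega,W)$. After it, the image is informative about both. Appendix B shows that the transition takes only about $\sqrt r$ voxels, and deduces Theorem 2.

## 7. Conclusion and discussion

Under the assumptions of Theorem 2, the cost of learning a probabilistic atlas is $R_n$ misclassified voxels, up to logarithms. Annotating the training set does not improve this rate. The factor $\sqrt{k_g}$ is unavoidable, and Proposition 2 shows that it arises only for populations in which the oracle is sensitive to the loss of a small fraction of the voxels.

These results have limits. Theorem 1 concerns the rule of Section 4, not the MAP estimator or the stochastic algorithm of [1]. The model is assumed to be correct, with a common variance. The logarithmic factors prevent a numerical reading at the sample sizes of [1]. Finally, the worst case uses folded deformations, which the linearized model permits. We do not know whether the exponent $3/2$ persists for diffeomorphic ones.

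## A. Proof of Theorem 3

### A.1. Splitting the image

For two components and $A\subset\Lambda$, let $H_A(u,v)=\sum_{j\in A}(1-\int\sqrt{f_j^uf_j^v})$, and write $H=H_\Lambda$. The affinity of the two products on $A$ is at most $e^{-H_A}$, and $H(u,v)\le2H(u,u')+2H(u',v)$.

Split $\Lambda$ into $A$ and $B$ by fair coins. Since $e^x+e^{-3x}\le2$ on $[0,1/4]$, we have $\mathbb Ee^{(H_B-3H_A)/4}\le1$ for each pair of components. A union bound gives a partition such that, for all pairs of components of $P$,
$$H_B\le3H_A+12M,\qquad H_A\le3H_B+12M.$$
By symmetry it suffices to bound the terms $j\in B$ of $\mathcal D$.

Let $\hat u$ be the maximum likelihood estimate, from $y^A$, of the component $u$ of $P$. Since $\mathbb P_u(\hat u=u')\le e^{-H_A(u,u')}$, we have $\mathbb Ee^{H_A(u,\hat u)}\le e^M$. Hence
$$\mathbb E\,e^{H(u,\hat u)/4}\le e^{4M}.\tag{A.1}$$
For part (b), take $B=\Lambda$ and $\hat u=u$.

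### A.2. Replacing voxels by simulated ones

Independently for each $j\in B$ with $y^j\in[0,1]$, replace $y^j$ with probability $t$ by a draw from $\bar f_j^{\hat u}$. This channel turns any component $f^v$ into
$$f^v\prod_{j\in B}(1+ts_j^v),\qquad s_j^v=\big(\bar f_j^{\hat u}/\bar f_j^v-1\big)(y^j)\,\mathbb 1_{[0,1]}(y^j).$$
Under $f^v$ and given $y^A$, the $s_j^v$ are independent, centered and bounded by $C$. By (2.2), their variances sum to at most $CH(v,\hat u)$.

Let $p_t,q_t$ be the transformed densities. They are polynomials in $t$, and dots will denote derivatives at zero. Write $KL=KL(P\|Q)$. For $t\in[0,1]$, data processing gives $KL(p_t\|q_t)\le KL$. Define
$$\Xi=\int\big(p\,\dot q/q-\dot p\log(p/q)\big).$$

Both derivatives are sums over $j\in B$. Fix $j$ and $y^{-j}$, and put $\rho=\bar p_j/\bar q_j$. The integral over $y^j$ of the $j$-th term equals $p(y^{-j})\int_0^1p_j$ times
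$$\int_0^1\bar f^{\hat u}_j\,(\rho-1-\log\rho)+KL(\bar p_j\|\bar q_j).$$
The first integral is nonnegative. By Pinsker's inequality,
$$\sum_{j\in B}\mathbb E_P\|\bar p_j-\bar q_j\|_1^2\le2\kappa\,\Xi.\tag{A.2}$$

### A.3. Posterior moments

Let $S_v=\sum_{j\in B}s_j^v$, $V_v=\sum_{j\in B}(s_j^v)^2$ and $\ell=\log^+(p/q)$. Brackets denote the posterior average over $v$ given $y$ under $Q$, so that $\dot q/q=\langle S_v\rangle$.

**Lemma 5** *There is $\lambda_0>0$ such that, for each $\lambda\in(0,\lambda_0]$, with $P$-probability at least $1-5\epsilon$,*
$$\log\big\langle e^{(\lambda|S_v|+\lambda^2V_v)/2}\big\rangle\le\ell+C(L+\lambda^2M).$$
*This applies in particular to $Q=P$, with $\ell=0$.*

**Proof** Draw $(u,y)$ under $P$. Each of the following fails with probability at most $\epsilon$:
$$H(u,\hat u)\le CM,\qquad w_u\ge\epsilon e^{-M},\qquad\sum_v\sqrt{w'_vf^v/f^u}\;e^{H(v,u)}\le e^M/\epsilon.$$
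This follows respectively from (A.1), the number of components of $P$, and Markov's inequality. Square the third inequality and use $f^u\le p/w_u$ and $H(v,\hat u)\le2H(v,u)+2H(u,\hat u)$. We obtain
$$\langle e^{H(v,\hat u)}\rangle\le e^{\ell+CM}.$$

For small $\lambda$ we have $e^{\pm\lambda s+\lambda^2s^2}\le1\pm\lambda s+C\lambda^2s^2$. So, for a suitable $C_2$, the variable
$$X=\langle\exp(\lambda|S_v|+\lambda^2V_v-C_2\lambda^2H(v,\hat u))\rangle$$
satisfies $\mathbb E_P[Xq/p]=\mathbb E_QX\le2$. Thus $X\le e^\ell/\epsilon$ except with probability $2\epsilon$. Choose $\lambda_0$ with $C_2\lambda_0^2\le1$. By Cauchy–Schwarz and Jensen's inequality, the square of the required average is at most $X\langle e^{H(v,\hat u)}\rangle^{C_2\lambda^2}$. ∎

We always have $|\dot p/p|,|\dot q/q|\le CN$. By (2.3), an event of $P$-probability $C\epsilon$ therefore contributes at most $Ce^{-L}$ to $\Xi$.

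In case (b), $\dot p=0$. Lemma 5 with $\lambda=\lambda_0$ gives $|\dot q/q|\le C(\ell+M)$ outside such an event. Since $\mathbb E_P\ell\le KL+1$, part (b) follows from (A.2).

### A.4. Proof of part (a)

Take $\lambda=\lambda_0/\sqrt M$. Let $E$ be the event on which Lemma 5 holds for both $Q$ and $P$, and let $G=E\cap\{\ell\le L\}$. By (2.4), $P(G^c)\le10\epsilon+KL$.

On $E\setminus G$ we have $|\dot p/p|\le CL\sqrt M$ and $|\dot q/q|\le C\ell\sqrt M$. By (2.4), this set contributes at most $CL\sqrt M\,KL$ to $\Xi$.

It remains to treat $G$. For complex $|t|\le t_0=c/(L\sqrt M)$,
$$|q_t/q-1|\le\big\langle e^{|t||S_v|+|t|^2V_v}\big\rangle-1\le1/2\quad\text{on }G,$$
by Lemma 5 and Jensen's inequality with exponent $2t_0/\lambda$. The same holds for $p_t/p$. Hence
$$\varphi(t)=\int_G\big(p_t\log(p_t/q_t)-p_t+p\big)$$
is holomorphic and bounded by $CN$ on $|t|<t_0$. The contribution of $G$ to $\Xi$ is $-\varphi'(0)$.

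For real $t\in[0,t_0)$, let $\psi=p_t\log(p_t/q_t)-p_t+q_t\ge0$. Then $\int\psi\le KL$, $q_t\le2\psi+2p_t$, and
$$\varphi(t)=\int_G\psi+Q_t(G^c)-P(G^c).$$
It follows that $-P(G^c)\le\varphi(t)\le2KL+2P_t(G^c)$.

On $E$ we have $p_t\le3p/2$. By Jensen's inequality and (A.1), $\int p_t^2/p\le\mathbb Ee^{Ct^2H(u,\hat u)}\le C$, so $P_t(E^c)\le C\sqrt\epsilon$. Therefore $|\varphi|\le C(KL+e^{-L})$ on $[0,t_0)$.

On $[0,t_0/2]$, the Taylor polynomial of $\varphi$ of degree $m=\lceil3L\rceil$ differs from $\varphi$ by at most $CN2^{-m}\le Ce^{-L}$. Markov's polynomial inequality bounds the derivative of a polynomial of degree $m$, on an interval of length $l$, by $2m^2/l$ times its maximum modulus there. Thus
$$|\varphi'(0)|\le Cm^2t_0^{-1}(KL+e^{-L})\le CL^3\sqrt M\,(KL+e^{-L}).$$
With (A.2), this proves (a). ∎

## B. Proof of Theorem 2

We call a quantity *negligible* if it is $O(e^{-10L})$. We use Gaussian and chi-square tail bounds, the bounded differences inequality and the variational formula for $KL$ as in [20], and Wishart formulas as in [21].

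### B.1. An ideal experiment

Let $\chi(t)=\operatorname{sign}\cos\pi t$. In Section 6.3, each displacement stays in its block except with probability $C\epsilon$. We may therefore treat the blocks as infinite, at negligible total cost over all subjects. We also reveal $\mathbf a$ and the addresses $A_j$ of the rounded $\zeta_j$. This can only help the learner, and the oracle can decode the addresses at negligible cost. The excess is nonnegative at every voxel, so it suffices to bound it on the code voxels.

The training set can now be simulated from $\mathbf a$ and $\mathcal T$, where $\mathcal T$ consists of the latent vectors of the $n$ subjects and the labels of their data voxels.

For the new subject, the code voxels give $Y_k=(y^1,\dots,y^k)$, with contrasts $\chi(a_j\cdot\xi)$. Let $Y'$ collect the addresses and the intensities $y'_j,y''_j$ of the key and data voxels. Averaging over the sign of $\zeta_{j,1}$, the density of $(y'_j,y''_j)$ with respect to $h_0\otimes h_0$ is
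$$1+g'_j\,\chi(a'_j\cdot\xi),\qquad g'_j=\tau\mathbb 1_{A_{j,1}\ne0}\,W^j_{A_j}\,g(y'_j)\,g(y''_j).$$

Let $\phi_\Omega$ be the density of $\xi$ given $\Omega$. Its marginal density is $\varpi(\xi)\propto(1+|\xi|^2/\nu)^{-(\nu+1)/2}$, that of a standard Gaussian vector times an independent factor $(\nu/\chi^2_{\nu-r+1})^{1/2}$. We call $\xi$ *typical* if $||\xi|^2-r|\le C\sqrt{rL}$. This has probability at least $1-\epsilon$.

Define
$$Z_k=\int\prod_{j\le k}\big(1+g(y^j)\chi(a_j\cdot\xi')\big)\varpi(\xi')\,d\xi'.$$
Let $Z_k^\Omega$ be the same integral with $\phi_\Omega$ in place of $\varpi$. Let $Z_k^*$ be $Z_k^\Omega$ with the extra factors $1+g'_j\chi(a'_j\cdot\xi')$, $j\le r$, in the integrand. These are likelihood ratios against independent intensities of density $h_0$, and their logarithms are bounded by $2\bar k$ in absolute value. Put $J(k)=\mathbb E\log Z_k$ and $J^*(k)=\mathbb E\log Z^*_k$.

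### B.2. Fluctuations

**Lemma 6** *Let $B=C\sqrt r\,L^{3/2}$ with $C$ large. For each $k\le\bar k$, with probability at least $1-C\epsilon$, both $\log Z_k$ and $\log Z_k^*$ are at most $J(k)+B$.*

**Proof** Given $\xi$, the pairs $(a_j,y^j)$ are independent, and each changes $\log Z_k$ by at most $\log3$. So $\log Z_k$ is sub-Gaussian with variance factor $Ck$ around its conditional mean. By rotation invariance, this mean is a function $\Phi(|\xi|)$.

Let $\rho,\rho'$ be typical radii, $\delta=C\sqrt{L/r}$ and $S=\operatorname{diag}(\rho/\rho',1,\dots,1)$. Generate $(a_j,y^j)_j$ with $\xi=\rho e_1$. The law of $(Sa_j,y^j)_j$ differs from the model at $\rho'e_1$ only in the variances of $k$ Gaussian coordinates, so its divergence from that model is at most $Ck\delta^2$. By the variational formula, the mean of $\log Z_k$ at these modified data is within $Ck\delta$ of $\Phi(\rho')$.

Replacing $a_j$ by $Sa_j$ in $Z_k$ amounts to replacing $\varpi$ by its image under $S$. On $|\xi'|^2\le C\bar k$, the two log densities differ by at most $C\bar k\delta$. Outside this ball both have mass at most $3^{-\bar k}/2$, because $\nu\ge C\bar k$. The integrand lies in $[2^{-k},(3/2)^k]$, so the ball carries at least half of each integral. Hence $|\Phi(\rho)-\Phi(\rho')|\le C(1+\bar k\delta)$. This proves the claim for $Z_k$.

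Next, $\ell_0=\log(\phi_\Omega/\varpi)(\xi)$ equals
$$\tfrac12\log\det\Omega-\tfrac12\xi^T\Omega\xi+\tfrac{\nu+1}2\log\big(1+\tfrac{|\xi|^2}\nu\big)+\log\frac{(\nu/2)^{r/2}\,\Gamma(\frac{\nu+1-r}2)}{\Gamma(\frac{\nu+1}2)}.$$
The last term is at most $Cr^2/\nu\le C\sqrt r$. Also $\log\det\Omega\le\operatorname{tr}\Omega-r$, $\nu\operatorname{tr}\Omega\sim\chi^2_{\nu r}$ and $\xi^T\Omega\xi\sim\chi^2_r$. So $\ell_0\le x:=C\sqrt{rL}$ except with probability $C\epsilon$. Changing measure to the law under which $\Omega$ is independent of $(\xi,\mathbf a,Y_k)$ gives
$$\mathbb P(Z_k^\Omega/Z_k>e^x/\epsilon)\le\mathbb P(\ell_0>x)+\epsilon.$$
Finally, $\mathbb E[Z_k^*/Z_k^\Omega]\le(1+\tau^2)^r\le e^{\sqrt r}$. Markov's inequality concludes. ∎

### B.3. Width of the transition

Let $\varrho(\xi,\xi')=\mathbb E_{a_1}[\chi(a_1\cdot\xi)\chi(a_1\cdot\xi')]$. Call *tube* the set of $\xi'$ within distance $b_0\sqrt r$ of the line $\mathbb R\xi$, where $b_0$ is a small constant.

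Under either prior, the tube has expected mass at most $e^{-2r}$. Indeed, $\mathbb P(\|\Omega\|>4)\le e^{-c\nu}$, and a Gaussian law with covariance at least $I/4$ gives it mass at most $(Cb_0)^{r-1}$.

Outside the tube, $a_1\cdot\xi'$ has conditional variance at least $C_1b_0^2L$ given $a_1\cdot\xi$. Since $\chi$ is periodic with mean zero, its Fourier series gives $|\varrho|\le\epsilon$ there, once $C_1$ is large.

Call $\xi'$ *near* if $\varrho\ge\gamma:=r/\bar k\asymp1/L$. Near points lie in the tube. Let $P_k$ and $P_k^*$ be the probabilities that a draw $\xi'$ from the posterior associated with $Z_k$ or $Z_k^*$ is near.

**Lemma 7** *There are integers $r\le k_0<k_1\le\bar k$ such that $k_1-k_0\le C\sqrt rL^{7/2}$, $J^*(k_0)$ is negligible, and $P_{k_1}\ge1/10$. Moreover $\mathbb E\varrho(\xi,\xi')\ge c/L$ for the posterior associated with $Z_{k_1}$.*

**Proof** We first derive two inequalities for $Z=Z_k$. They hold for $Z_k^*$ with the same proof.

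Given $\xi,\xi'$, each factor of the integrand has expectation $1+v\varrho$ with $0\le v\le1/4$, and there are at most $2\bar k$ independent factors. Split $Z=Z_{\rm near}+Z_{\rm mid}+Z_{\rm out}$ into the near points, the rest of the tube and its complement. Then
$$\mathbb EZ_{\rm out}\le(1+\epsilon)^{2\bar k},\qquad\mathbb EZ_{\rm mid}\le e^{-2r}e^{\gamma\bar k/2}=e^{-3r/2}.$$
For $k=r$ the whole tube contributes at most $e^{-2r}(5/4)^{2r}$, so $J(r)$ and $J^*(r)$ are negligible.

Let $\omega=Z_{\rm near}/Z$. Treating $\omega\le1/2$ and $\omega>1/2$ separately gives
$$\log Z\le Z_{\rm mid}+Z_{\rm out}-1+2\omega(1+\log^+Z).$$
By Lemma 6, up to negligible terms,
$$J(k)\le2P_k(1+J(k)+B),\qquad J^*(k)\le2P^*_k(1+J(k)+B).\tag{B.1}$$

Since $Z$ is a likelihood ratio, $\mathbb P(Z<e^{-r/2})\le e^{-r/2}$. Hence $\mathbb E[Z_{\rm mid}/Z]\le2e^{-r/2}$. Let $m$ be the posterior mean of $\chi(a_{k+1}\cdot\xi)$. Then
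$$J(k+1)-J(k)=\mathbb E\,KL(h_m\|h_0)\ge c\,\mathbb Em^2=c\,\mathbb E\varrho(\xi,\xi')\ge c(\gamma P_k-2\epsilon),\tag{B.2}$$
and likewise for $J^*$.

We have $J(k)\ge ck-I(\xi;Y_k\mid\mathbf a)$. This mutual information is at most the conditional entropy of $(\chi(a_j\cdot\xi))_{j\le k}$. Except with negligible probability, all $|a_j\cdot\xi|\le CL$, and the vector is then determined by $C\bar kL\le CN^2$ affine functions of $\xi$. The count used in Lemma 1 bounds the entropy by $CrL$, with $C$ independent of $C_0$. So $J(\bar k)\ge B$ when $C_0$ is large.

Let $k_1>r$ be the first index with $J(k_1)\ge B$. Then $J(k)\le B+1$ for $k\le k_1$. Now (B.1) gives $P_{k_1}\ge1/10$, and (B.2) gives the bound on $\mathbb E\varrho$.

For $k<k_1$, the starred versions of (B.1) and (B.2) give, with a negligible $\epsilon'$ independent of $k$,
$$J^*(k+1)-\epsilon'\ge(1+c\gamma/B)\,(J^*(k)-\epsilon').$$
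Since $J^*(k_1)\le2\bar k\le e^L$, going back $\Delta=\lceil CBL/\gamma\rceil$ steps makes $J^*$ negligible. Take $k_0=\max(r,k_1-\Delta)$. ∎

### B.4. Information about the atlas

Let $F(k)=I(\Omega,W;\,Y_k,Y'\mid\mathcal T,\mathbf a)$. Then $F(k_0)\le J^*(k_0)$ is negligible. By the chain rule,
$$F(k_1)\ge I(\Omega;Y_{k_1}\mid\mathcal T,\mathbf a)+I(W;Y'\mid\Omega,\mathcal T,Y_{k_1},\mathbf a).\tag{B.3}$$

*The covariance.* Draw $\xi'$ from the posterior associated with $Z_{k_1}$, and let $e=\xi'/|\xi'|$. With probability at least $1/20$, $\xi'$ is in the tube and both vectors are typical. In that case $(e\cdot\xi)^2\ge r/2$. Given $\xi$, the matrix $\Omega$ is independent of $e$ and has mean $(\nu+1)(\nu I+\xi\xi^T)^{-1}$. Therefore
$$\mathbb E[1-e^T\Omega e]=-\frac1\nu+\frac{\nu+1}\nu\,\mathbb E\frac{(e\cdot\xi)^2}{\nu+|\xi|^2}\ge\frac{cr}\nu.$$
If $e$ were independent of $\Omega$, then $e^T\Omega e\sim\chi^2_\nu/\nu$, and $\mathbb E\exp(\lambda(1-e^T\Omega e))\le\exp(\lambda^2/\nu)$ for $\lambda>0$. The variational formula yields
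$$I(\Omega;Y_{k_1}\mid\mathbf a)\ge I(\Omega;e)\ge c_2r^2/\nu,$$
with $c_2$ independent of $\nu$.

We now account for the training set. Let $\iota(\nu)=I(\Omega;\xi)$, which does not depend on the scale matrix of the Wishart law. With $\Omega'$ an independent copy of $\Omega$,
$$\iota(\nu)\le\mathbb E\,KL(\phi_\Omega\|\phi_{\Omega'})=\frac{r(r+1)}{2(\nu-r-1)}\le\frac{2r^2}\nu.$$
By conjugacy, $I(\mathcal T;\xi)=\iota(\nu)-\iota(\nu+n)$. Let $R=\lceil8/c_2\rceil$ and $\nu_0=R\max(n,\lceil r^{3/2}\rceil)$. By telescoping, some $\nu=\nu_0+in$ with $0\le i<R$ satisfies $I(\mathcal T;\xi)\le\iota(\nu_0)/R\le c_2r^2/(2\nu)$. We fix this $\nu$.

Since $\mathcal T$ and $Y_{k_1}$ are independent given $(\Omega,\mathbf a)$, the first term of (B.3) equals
$$I(\Omega;Y_{k_1}\mid\mathbf a)-I(\mathcal T;Y_{k_1}\mid\mathbf a)\ge\frac{c_2r^2}{2\nu}\ge c\min\{\sqrt r,\ r^2/n\}.$$

*The template.* Each address has probability at most $s^{-d}$. Flipping one sign $W_A^j$ thus changes the law of $\mathcal T$ by at most $Cn\tau^2s^{-d}\le1/2$ in divergence. As in Section 6.1, $\mathbb E\operatorname{Var}(W_A^j\mid\mathcal T)\ge1/2$.

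Let $m_j=\mathbb E[\chi(a'_j\cdot\xi)\mid\Omega,Y_{k_1},\mathbf a]$. By Lemma 7 and Jensen's inequality, $\mathbb Em_j^2\ge c/L$. This variable is independent of $A_j$ and of the posterior variances above. Given $A_j$, $W^j$ and the conditioning variables in (B.3), the pair $(y'_j,y''_j)$ has density $1+g'_jm_j$. By Pinsker's inequality, it carries information at least $c\tau^2/L$ about $W^j$.

The arrays $W^j$ are conditionally independent, so these lower bounds add. Since $rs^d\asymp k_p/L^{1+d/2}$, the second term of (B.3) is at least
$$cr\tau^2/L\ge cL^{-2-d/2}\min\{\sqrt r,\ k_p/n\}.$$

### B.5. Conclusion

By Lemma 7, some $k\in(k_0,k_1]$ satisfies
$$F(k)-F(k-1)\ge\frac{c\,\min\{\sqrt r,\ (r^2+k_p)/n\}}{\sqrt r\,L^{6+d/2}}.$$
Use this $k$ in the construction. The left side is the conditional mutual information between $(\Omega,W)$ and $y^k$, given all other observations. In the notation of (6.1), it equals $\mathbb E\,KL(h_{m^*}\|h_{m^0})\le C\,\mathbb E(m^*-m^0)^2$.

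The $k\ge r$ code voxels are exchangeable together with their vectors $a_j$. Summing (6.1) over them gives
$$\sup_\theta\mathcal E\ge cL^{-6-d/2}\min\Big\{r,\ \sqrt r\,\frac{r^2+k_p}n\Big\}.$$
Since $r\asymp k_g/L^{d+1}$, this and (6.2) prove the first statement of Theorem 2.

For the second, take $\tau=0$. The template is then deterministic, and the bound on the covariance term of (B.3) is unchanged. ∎

## References

1. Xu H, Thirion B, Allassonnière S: Probabilistic atlas and geometric variability estimation to drive tissue segmentation. *Statistics in Medicine* 2014.
2. Ashburner J, Friston KJ: Unified segmentation. *NeuroImage* 2005.
3. Allassonnière S, Amit Y, Trouvé A: Towards a coherent statistical framework for dense deformable template estimation. *J. R. Stat. Soc. B* 2007.
4. Allassonnière S, Kuhn E, Trouvé A: Construction of Bayesian deformable models via a stochastic approximation algorithm: a convergence study. *Bernoulli* 2010.
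5. Jiang W, Zhang CH: General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* 2009.
6. Wibisono A, Wu Y, Yang KY: Optimal score estimation via empirical Bayes smoothing. arXiv:2402.07747.
7. Chen J, Wu Y: Sharp regret–Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.
8. Weissman T, Ordentlich E, Seroussi G, Verdú S, Weinberger MJ: Universal discrete denoising: known channel. *IEEE Trans. Inf. Theory* 2005.
9. Verdú S, Weissman T: The information lost in erasures. *IEEE Trans. Inf. Theory* 2008.
10. Ordentlich E: Denoising as well as the best of any two denoisers. arXiv:2007.05905.
11. Axelrod B, Garg S, Han Y, Sharan V, Valiant G: On the statistical complexity of sample amplification. arXiv:2201.04315.
12. Reeves G, Xu J, Zadik I: The all-or-nothing phenomenon in sparse linear regression. *COLT* 2019.
13. Song MJ, Zadik I, Bruna J: On the cryptographic hardness of learning single periodic neurons. *NeurIPS* 2021.
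14. Polyanskiy Y, Poor HV, Verdú S: Channel coding rate in the finite blocklength regime. *IEEE Trans. Inf. Theory* 2010.
15. Méasson C, Montanari A, Urbanke R: Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding. *IEEE Trans. Inf. Theory* 2008.
16. Dudley RM: Central limit theorems for empirical measures. *Ann. Probab.* 1978.
17. Yang Y, Barron A: Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 1999.
18. Walker S, Hjort NL: On Bayesian consistency. *J. R. Stat. Soc. B* 2001.
19. Teicher H: Identifiability of finite mixtures. *Ann. Math. Statist.* 1963.
20. Boucheron S, Lugosi G, Massart P: *Concentration Inequalities*. Oxford University Press, 2013.
21. Muirhead RJ: *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
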